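# A Short Proof of a Corrected Conversion from Markov Games of Incomplete Information to Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mac Dermed, Isbell, and Weiss convert a Markov game of incomplete information (MGII) into a bounded, fully observable stochastic game (SG), and claim that equilibria of the SG yield equilibria of the MGII. With their construction taken literally, this claim is false. We correct the construction and give a short, self-contained proof for finite discounted MGIIs with observed actions. The corrected SG marks the type whose utility is being computed. The result covers stationary correlated equilibria that ignore this mark, with recommendations that drive the belief update and are published after each stage.

## Introduction

An agent with private information may need its entire history to predict other agents. Mac Dermed, Isbell, and Weiss (2011) introduced MGIIs to avoid this. Their main result has two halves. First, when agents act on their current signals, an agent's belief is determined by its own signal and a common knowledge distribution. Second, that distribution can serve as the state of a fully observable SG whose equilibria are equilibria of the MGII.

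We prove the first half (Theorem 0.0.1) under the Markov property made precise below, even for an agent who deviates. The second half cannot be proved as written, and we give a two-player counterexample. We prove it for a corrected SG (Theorem 0.0.2), in which beliefs are updated from published recommendations and utility follows a marked type that the joint-policy may not consult. By storing one belief per type we rule out all unilateral deviations. The original state space suffices to rule out profitable single-action changes, with utility measured from the initial state (Corollary 0.0.1). The whole argument consists of one application of the Markov property, one induction, and a telescoping sum.

## Background: Multi-agent Models

We write $\Delta(X)$ for the distributions on $X$, and use the subscript $-i$ for all players but $i$. Utility is the expected sum of rewards discounted by $\gamma\in[0,1)$. Policies are measurable, and identities between conditional probabilities hold almost surely. None of the results discussed in this section is used in our proofs.

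### Stochastic Games

In a SG all players see the state, and their joint-action determines the rewards and the distribution of the next state. A stationary correlated policy draws a joint-action at each state and privately recommends each component to its player. It is in equilibrium if at no state can a player raise its reward plus discounted continuation utility by departing from its recommendation.

### Types and Beliefs

Nayyar, Mahajan, and Teneketzis (2013) solve cooperative problems by choosing, from common information, *prescriptions* that map private information to actions. Nayyar et al. (2012) extend this to games whose beliefs do not depend on strategies, and explain why their reduction needs that assumption. Sokota et al. (2023) show how announcing prescriptions can create spurious equilibria. Our counterexample is in the same spirit.

The closest results are those of Ouyang, Tavafoghi, and Teneketzis (2015) and Vasal, Sinha, and Anastasopoulos (2015), for conditionally independent types. They index utilities by a common belief and a private type, and hold the belief update fixed when testing a deviation. We take both ideas from them. Tavafoghi, Ouyang, and Teneketzis (2018) treat correlated information and hidden actions over a finite horizon. Cole and Kocherlakota (2001) and Tang, Subramanian, and Teneketzis (2024) also study equilibria that discard private history. Leaving a player's own action probabilities out of its belief is familiar from counterfactual regret minimization (Zinkevich et al. 2007). Our telescoping sum is the standard verification argument of dynamic programming (see Blackwell 1965).

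What we save is the intermediate machinery. The original argument passes through the history-indexed Bayesian games of Emery-Montemerlo et al. (2004) and appeals to the one-deviation principle. Ouyang, Tavafoghi, and Teneketzis construct consistent beliefs over whole histories, identify a best-response MDP, and apply dynamic programming. We need no beliefs over histories, no optimal value function, and no positivity assumption. Obedient and deviating players are handled by the same calculation.

## Markov Games of Incomplete Information (MGIIs)

A MGII has the following components, with all sets finite.

- $N$ is a set of $n$ players and $S$ is a set of states.
- $A=\prod_i A_i$ contains the joint-actions.
- $O=\prod_i O_i$ contains the joint-signals. We take the $O_i$ to be disjoint and call the elements of $K=\bigcup_i O_i$ *types*.
- $P(s',o'\mid s,o,a)$ is the transition probability.
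- $R_i(s,o,a)$ is the reward of player $i$.
- $s^{(0)}$ and $o^{(0)}$ are the commonly known initial state and joint-signal.

A player observes, and remembers, exactly the states, the past joint-actions, and its own signals. The transition must have the following property.

**Definition 0.0.1.** $P$ has the *Markov property* if the following holds for all $i,s,a$ and all $\mu\in\Delta(O)$. When $o\sim\mu$ and $(s',o')\sim P(\cdot\mid s,o,a)$, the signals $o'_{-i}$ are independent of $o_i$ given $(s',o'_i)$.

This is how we read the original condition, which is imposed on $P$ alone and names no particular $\mu$.[^1]

[^1]: Two nearby readings would make the claim about beliefs false. One also conditions on $o_{-i}$. The other asks that $o'_i$ be independent of $o_{-i}$ given $(s',o'_{-i})$, which agrees with ours for two players. Both hold if three players are shown the same fair coin, after which player 1 receives a blank while players 2 and 3 receive copies of player 2's signal. Player 1 then knows the coin, although its current signal and the public observations do not reveal it.

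For convenience we add a *spectator*, a player with one signal $*$, one action, and zero reward. This preserves the Markov property.

A *prescription* $\sigma$ gives each type $k\in O_i$ a mixed action $\sigma_k\in\Delta(A_i)$. A *belief table* $b$ gives each type $k\in O_i$ a distribution $b_k$ on $\{o\in O:o_i=k\}$. A table thus has $(n+1)|O|$ entries. We write $\tau=b_*$ for the spectator's belief. In the initial table, $b^{(0)}_k$ is the point mass at $(k,o^{(0)}_{-i})$.

To update the table, fix $s,b,\sigma,a,s'$. For each type $k\in O_i$ define a measure on $O$ by

$$
w_k(o')=\sum_{o} b_k(o)\prod_{j\ne i}\sigma_{o_j}(a_j)\;P(s',o'\mid s,o,a). \tag{1}
$$

**Lemma 0.0.1.** *In a MGII, let $k'\in O_i$. All types $k\in O_i$ with $w_k(o'_i=k')>0$ give the same conditional distribution $w_k(\cdot\mid o'_i=k')$.*

**Proof.** If such a type exists, we can normalize $b_{o_i}(o)\prod_{j\ne i}\sigma_{o_j}(a_j)$ to a distribution $\mu(o)$. Under this $\mu$, the probability $\Pr[o_i=k,s',o']$ is a constant multiple of $w_k(o')$. Hence $w_k(\cdot\mid o'_i=k')$ is the distribution of $o'$ given $o_i=k$, $s'$, and $o'_i=k'$. By the Markov property it does not depend on $k$. ∎

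Let $b'_{k'}$ be this common distribution. If no such $k$ exists, let it be uniform on $\{o':o'_i=k'\}$. This defines the update $b'=F(s,b,\sigma,a,s')$. For the spectator it is Bayes' rule for $\tau$, and uses no other part of the table.

## Solving a MGII

As in the original work, the solution concept is agent-normal form correlated equilibrium (see Forges 2006). Each stage is played as follows.

1. A correlation device draws a prescription $\sigma$, using only the public history and fresh randomness.
2. Each player $i$ sees only $\sigma_{o_i}$ and chooses an action. The player *follows* the device if it independently draws $a_i\sim\sigma_{o_i}$.
3. The game moves according to $P$, the prescription is published, and everyone updates the table using $F$.

The original construction also treats the prescription as public. If the draw is deterministic, players can compute $\sigma$ themselves and no device is needed. Because the draw ignores the signals, a follower's action is independent of $o_{-i}$ given $o_i$ and the public history. The non-disclosure constraint of the agent-normal form therefore holds automatically.

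Let $h$ denote everything player $i$ has seen when a stage begins, including its current signal. A *policy tree* maps $h$ and the recommendation $\sigma_{o_i}$ to a mixed action. The device is an *equilibrium of the MGII* if no player gains by using another policy tree while the rest follow.

For $k\in O_i$, *starting from* $(s,b,k)$ means starting in state $s$ with table $b$ and $o\sim b_k$. The actual game starts from $(s^{(0)},b^{(0)},o_i^{(0)})$, for every $i$ at once.

**Theorem 0.0.1.** *Start a MGII from any triple whose type belongs to player $i$. Let $i$ use any policy tree while the others follow the device. At every stage, with current table $b$ and current signal $o_i=k$,*

$$
\Pr[o\mid h]=\Pr[o\mid h,\sigma,a_i]=b_k(o). \tag{2}
$$

*If everyone follows from the actual start, then $\tau$ is the distribution of $o$ given the public history, and $b_k=\tau(\cdot\mid o_i=k)$.*

**Proof.** Initially $o\sim b_k$. Suppose that $o\sim b_k$ given $h$. Both $\sigma$ and $a_i$ are produced from $h$ and fresh randomness, so conditioning on them changes nothing. This gives (2) at the present stage. By (1), the probability of $(a_{-i},s',o')$ given $(h,\sigma,a_i)$ is then $w_k(o')$. The next history is $h'=(h,\sigma,a,s',o'_i)$, so Lemma 0.0.1 gives $o'\sim b'_{o'_i}$ given $h'$. This completes the induction.

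If everyone follows, (2) for the spectator is the claim about $\tau$. Moreover, $b_k$ is determined by the public history and $k$, both of which are part of $h$. Averaging (2) over the rest of $h$ gives $b_k=\tau(\cdot\mid o_i=k)$. ∎

## Example: A Tiger and a Guide

The original SG has states $(s,\tau)$ and one player per type. Each type submits a mixed action, $\tau$ moves by Bayes' rule, and type $k\in O_i$ receives

$$
\sum_{o:\,o_i=k}\tau(o)\sum_a\prod_j\sigma_{o_j}(a_j)\,R_i(s,o,a).
$$

We show that an equilibrium of this SG need not yield an equilibrium of the MGII.

Let $\gamma>0$. An opening move gives a guide the signal *safe* or *tiger* with equal probability, and this signal never changes afterwards. A contestant has only one signal. In the second stage the guide says "safe" or "tiger". In the third the contestant opens a door or leaves, and the game enters an absorbing state. Opening pays the guide 1. It pays the contestant $-1$ if the signal is *tiger*. All other rewards are zero. The Markov property holds because new signals are either drawn independently of the old ones or are equal to them.

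Let the guide always tell the truth, and let the contestant open exactly when $\tau(\textit{tiger})=0$. This is an equilibrium at every state of the original SG:

- The contestant gets 0, its maximum.
- The *tiger* type gets 0 whatever it does, because its reward has weight zero whenever the door opens.
- Whatever the *safe* type says, the door stays shut when there is a tiger. By telling the truth it has the door opened in all other cases, which maximizes its reward.

In the MGII, however, this contestant opens on hearing "safe". A guide who sees the tiger gains by changing a single action and lying. The failure occurs whether the SG updates $\tau$ from the submitted mixed actions or from the predicted ones.

The step that fails in the original argument is the assertion that continuation utilities agree in the two games. A successful liar is paid in the MGII but not in the SG.

## Converting a MGII into a SG

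We keep the original players and actions, and add a mark that follows one player from signal to signal.

- **Players and actions.** Each type $k\in O_i$ is a player, with action set $\Delta(A_i)$.
- **States.** A state is a triple $y=(s,b,k)$, where $k$ is the *marked* type. The state space is compact and finite-dimensional.
- **Transitions.** Suppose that $k\in O_i$ is marked, $\sigma$ is recommended, and $k$ chooses $\alpha\in\Delta(A_i)$. Draw $o\sim b_k$. Independently draw $a_i\sim\alpha$ and $a_j\sim\sigma_{o_j}$ for $j\ne i$. Then draw $(s',o')\sim P(\cdot\mid s,o,a)$. The next state is
$$y'=\big(s',\,F(s,b,\sigma,a,s'),\,o'_i\big).$$
- **Rewards.** Every type of player $i$ receives $R'(y,\sigma,\alpha)$, the mean of $R_i(s,o,a)$ in this experiment. All other types receive zero.

The joint-signal is drawn afresh in every transition, so no hidden variable persists and the game is fully observable.

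A *joint-policy* $E$ assigns a distribution $E(s,b)$ over prescriptions to each pair $(s,b)$. It ignores the mark, so it is also a correlation device for the MGII. Let $V(y)$ be the marked type's utility when everyone follows $E$ in the SG, and put

$$
Q(y,\sigma,\alpha)=R'(y,\sigma,\alpha)+\gamma\,\mathbb E[V(y')\mid y,\sigma,\alpha].
$$

Then $V$ is bounded and $V(y)=\mathbb E_{\sigma\sim E(s,b)}\,Q(y,\sigma,\sigma_k)$. Only the marked type's choice has any effect, so the rationality constraints take the following form.

**Definition 0.0.2.** A joint-policy $E$ is an *equilibrium of the SG* if, for every state $y=(s,b,k)$ with $k\in O_i$ and every rule $d:\Delta(A_i)\to\Delta(A_i)$,

$$
\mathbb E_{\sigma\sim E(s,b)}\,Q\big(y,\sigma,d(\sigma_k)\big)\le V(y). \tag{3}
$$

Here the recommendation $\sigma$ enters the rewards and transitions. To obtain a textbook SG, add a player with zero reward whose action is $\sigma$. Definition 0.0.2 then describes those stationary correlated equilibria that ignore the mark and in which this player submits the types' recommendations. We claim nothing about other equilibria of that game.

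**Theorem 0.0.2.** *Take a finite discounted MGII, played with published prescriptions as above, and a joint-policy $E$. Start from any $y=(s,b,k)$ with $k\in O_i$, and let the players other than $i$ follow $E$.*

1. *If $i$ also follows $E$, its utility is $V(y)$.*
2. *If $E$ is an equilibrium of the SG, no policy tree gives $i$ more than $V(y)$.*

*In particular, every equilibrium in the sense of Definition 0.0.2 is an equilibrium of the MGII, with the same utilities.*

**Proof.** Let $h_t$, $r_t$, and $y_t$ be player $i$'s history, reward, and current triple $(s,b,o_i)$ at stage $t$. By (2), given $(h_t,\sigma,a_i)$ the joint-signal has distribution $b_{o_i}$. The rest of the stage is therefore exactly the experiment that defines the SG. Once $h_t$ is fixed, the policy tree is a rule $d$ from recommendations to mixed actions. Thus

$$
\delta_t:=\mathbb E[r_t+\gamma V(y_{t+1})\mid h_t]-V(y_t)
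=\mathbb E_{\sigma\sim E(s,b)}\,Q\big(y_t,\sigma,d(\sigma_{o_i})\big)-V(y_t).
$$

Multiply by $\gamma^t$, take expectations, and sum. Since $V$ is bounded, the sum telescopes to

$$
\mathbb E\sum_{t\ge0}\gamma^t r_t=V(y)+\sum_{t\ge0}\gamma^t\,\mathbb E\,\delta_t. \tag{4}
$$

Whenever $i$ follows, $\delta_t=0$. Under (3), $\delta_t\le0$ for every policy tree. ∎

The start was arbitrary, so following an equilibrium $E$ remains optimal after any sequence of observations, against the belief $b_{o_i}$. By Theorem 0.0.1 this is the player's true belief as long as the others have followed.

The conversion is also exact. By (4), the left side of (3) is the MGII utility of using $d$ once and following thereafter. So if following is optimal from every start, then (3) holds.

Finally, we recover the original state space $S\times\Delta(O)$ for single-action changes. Call $(s,b,k)$ *regular* if $\tau(o_i=k)>0$ and $b_k=\tau(\cdot\mid o_i=k)$, where $k\in O_i$.

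**Corollary 0.0.1.** *In the setting of Theorem 0.0.2, suppose that $E$ depends only on $(s,\tau)$. At regular states, constraint (3) depends on the table only through $\tau$. If it holds at those states, no player can raise its utility from the actual start by changing its play in a single stage.*

**Proof.** Both sides of (3) are MGII utilities with $o\sim\tau(\cdot\mid o_i=k)$, and neither $E$ nor the update of $\tau$ uses the rest of the table. This proves the first claim. If a player deviates only at stage $t$, then only $\delta_t$ can be nonzero in (4). By Theorem 0.0.1, $y_t$ is almost surely regular, so $\delta_t\le0$. ∎

## Conclusion

The Markov property makes all old types of a player agree on the belief that each new type should hold. A publicly computed table therefore gives the correct belief even to a lone deviator, and redrawing the hidden signals from that table leaves the deviator's prospects unchanged. For finite discounted MGIIs with observed actions and published prescriptions, this proves the conversion in corrected form. A solver applied to the corrected SG must respect the restrictions in Definition 0.0.2. We do not prove that such equilibria always exist, and belief-based equilibria can fail to exist in related models (Tang, Subramanian, and Teneketzis 2024).
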